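\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Dominating least squares via rank-consistent adaptive nuclear norm penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive nuclear norm penalization recovers the rank of a high-dimensional multivariate regression. We ask whether it can do so while predicting at least as well as least squares for every coefficient matrix, of low rank or not. With a nonrandom tuning parameter, the answer changes at the aspect ratio nine. Below nine, any estimator whose rank is selected by a consistent fixed threshold has a maximum risk exceeding that of least squares by a constant factor. Above nine, the adaptive nuclear norm estimator is both rank consistent and dominant, for every weight exponent between one and three. We then show that an explicit stopping rule on the solution path removes the restriction. The stopped estimator dominates least squares in finite samples whenever there are at least three mean parameters. It attains the optimal prediction rate, and it inherits rank consistency without any additional condition on the signal strength, provided that the codimension of the true rank model diverges. No estimator that dominates least squares can dispense with this proviso. The errors are Gaussian with known variance throughout.
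\end{abstract}

\section{Introduction}

Let the $n\times q$ response matrix $Y$ and the fixed $n\times p$ design matrix $X$, of rank $r_x$, satisfy
\begin{equation}
Y=XC+E,\label{model}
\end{equation}
where $C$ is unknown and $E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. The prediction risk of an estimator $\hat C$ is $\E\|X\hat C-XC\|_F^2$. Least squares (LS) has the constant risk $\sigma^2r_xq$, which is the minimax value. An estimator \emph{dominates} LS if its risk is no larger for any $C$ and is smaller for some $C$. We write
\[
m=\max(r_x,q),\qquad h=\min(r_x,q),\qquad r^*=r(XC),
\]
where $r(\cdot)$ denotes the rank, and we call $m/h$ the aspect ratio.

Chen, Dong and Chan (2013) proposed the adaptive nuclear norm (ANN) estimator, which minimizes
\begin{equation}
\frac12\|Y-XC\|_F^2+\lambda\sum_{i=1}^h w_id_i(XC),\qquad w_i=d_i(PY)^{-\gamma}.\label{ann}
\end{equation}
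Here $d_i(\cdot)$ is the $i$th largest singular value and $P$ projects onto the column space of $X$. They solved this non-convex problem explicitly and recommended $\gamma=2$. Like the rank selection criterion (RSC) of Bunea, She and Wegkamp (2011), the method keeps the singular values of $PY$ that exceed a threshold. With a threshold slightly above $\sigma(\sqrt m+\sqrt h)$ and a strong enough signal, both methods recover $r^*$ and have prediction error of order $\sigma^2r^*(m+h)$. Bing and Wegkamp (2019) obtained rank consistency with a data-driven threshold. Bounds of this kind allow the estimator to be worse than LS when $r^*$ is not small. Whether $r^*$ is small is exactly what the user does not know, so it is natural to ask whether the rank can be selected consistently at no cost relative to LS.

In fixed dimension, consistent model selection is known to inflate the maximum risk without bound (Yang, 2005; Leeb and P\"otscher, 2008). On the other hand, many singular value shrinkage estimators dominate LS (Efron and Morris, 1972, 1976; Stein, 1974), and so do their positive parts, which may have reduced rank (Tsukuma, 2008). Zhou and Hwang (2005) and Maruyama (2014) constructed dominating thresholding estimators of a vector. The closest work to ours is that of Li, Matsuda and Komaki (2024), who obtained dominating singular value thresholding rules with data-dependent thresholds. These results do not establish rank consistency. For example, the threshold of the nuclear norm shrinkage estimator of Li et al.\ is inversely proportional to $\sum_id_i(PY)$, so a single strong signal drives it to zero. Thresholds may also be chosen by minimizing an unbiased risk estimate (Cand\`es, Sing-Long and Trzasko, 2013; Josse and Sardy, 2016), but we know of no guarantee of either property for that choice.

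We determine when the two properties are compatible. For nonrandom thresholds the critical aspect ratio is nine. The obstruction below nine is caused by the selected rank itself, and no way of estimating the remaining parameters can remove it. For data-driven thresholds the aspect ratio is irrelevant, and the exact condition at a rank $r^*<h$ is $m-r^*\to\infty$. Our construction follows the ANN path away from LS and stops when a bound on the estimated risk first exceeds the risk of LS. Two facts make it work. The stopping time has a monotonicity property, thanks to which selecting it causes no optimism in the risk estimate. Moreover, the rule is unlikely to stop before all the noise has been removed.

\section{Adaptive nuclear norm penalty with a fixed threshold}\label{sec2}

It suffices to study the matrix approximation problem
\begin{equation}
Z=\Theta+W\in\Re^{m\times h},\qquad m\ge h,\label{canon}
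\end{equation}
where $W$ has independent $N(0,1)$ entries. Indeed, let the columns of $Q$ be an orthonormal basis of the column space of $X$, and take $Z=Q^\T Y/\sigma$ and $\Theta=Q^\T XC/\sigma$, transposed if necessary. An estimator $\hat\Theta$, transposed back, gives the estimator $\hat C=\sigma X^+Q\hat\Theta$ of the same rank, where $X^+$ is the Moore--Penrose inverse. Its prediction risk is $\sigma^2$ times
\[
R(\hat\Theta,\Theta)=\E\|\hat\Theta-\Theta\|_F^2 .
\]
Put $\bar R(\hat\Theta)=\sup_\Theta R(\hat\Theta,\Theta)$. LS is $\hat\Theta=Z$, with risk $mh$. Our lower bounds allow randomization, so they also cover estimators that use the residuals $Y-PY$.

Let $Z=\sum_id_iu_iv_i^\T$ be the singular value decomposition (SVD), and write
\[
\ell_i=d_i^2,\qquad \nu=m-h-1 .
\]
Almost surely $\ell_1>\cdots>\ell_h>0$. By Chen et al.\ (2013), the ANN estimator and its rank are
\begin{equation}
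\hat\Theta_{\lambda,\gamma}=\sum_{i=1}^h(d_i-\lambda d_i^{-\gamma})_+u_iv_i^\T,\qquad
\hat r=\#\{i:d_i>\tau\},\qquad\tau=\lambda^{1/(\gamma+1)}.\label{rhat}
\end{equation}
The rank of the RSC estimator is also of the form $\hat r$, as is that of any estimator which applies a fixed non-negative non-decreasing function to each singular value.

The next proposition is the risk formula of Stein (1974). We state it as an inequality because we need to allow discontinuous estimators.

\begin{proposition}\label{stein}
Let $\phi_i=\phi_i(\ell_1,\dots,\ell_h)$ be measurable, with $0\le\phi_i\le\ell_i$. Suppose that $\phi_i+\ell_i$ is non-decreasing in $\ell_i\in(\ell_{i+1},\ell_{i-1})$ when the other arguments are fixed, where $\ell_0=\infty$ and $\ell_{h+1}=0$. Then $\hat\Theta=\sum_i(d_i-\phi_i/d_i)u_iv_i^\T$ satisfies $R(\hat\Theta,\Theta)\le mh+\E S$, where
\begin{equation}
S=\sum_i\frac{\phi_i^2-2\nu\phi_i}{\ell_i}-4\sum_i\frac{\partial\phi_i}{\partial\ell_i}-4\sum_{i<j}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}\label{S}
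\end{equation}
and the derivatives exist almost everywhere.
\end{proposition}

Our first theorem locates the largest threshold compatible with domination at $\tau^2\approx2(m-h)$.

\begin{theorem}\label{fixed}
Let $h\to\infty$ and $m/h\to\rho\in[1,\infty)$. Fix $\delta>0$, and let $\tau$ be nonrandom.
\begin{enumerate}
\item[(i)] If $\tau^2\ge2(m-h)+\delta h$, then every sequence of estimators with $r(\hat\Theta)\le\hat r$ satisfies $\liminf\bar R(\hat\Theta)/(mh)>1$.
\item[(ii)] If $1\le\gamma\le3$ and $16h\le\tau^2\le2(m-h)-\delta h$, then $\hat\Theta_{\lambda,\gamma}$ dominates LS for all sufficiently large $h$.
\end{enumerate}
In addition, for any $m\ge h$ and $1\le\gamma\le3$, the estimator $\hat\Theta_{\lambda,\gamma}$ dominates LS if
\begin{equation}
0<\tau^2\le2m-(\gamma+1)(h+1).\label{pointwise}
\end{equation}
\end{theorem}

Rank consistency pushes the threshold in the opposite direction. Write $\|\cdot\|$ for the operator norm. Under the asymptotics of Theorem~\ref{fixed}, $\|W\|/\sqrt h\to\sqrt\rho+1$ in probability, and in any dimension
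\begin{equation}
\pr(\|W\|\ge\sqrt m+\sqrt h+x)\le e^{-x^2/2},\qquad x>0;\label{norm}
\end{equation}
see Davidson and Szarek (2001). By Weyl's inequality, $\pr(\hat r=r^*)\to1$ as $m\to\infty$ if, for a fixed $\theta>0$,
\begin{equation}
\tau=(1+\theta)(\sqrt m+\sqrt h),\qquad d_{r^*}(\Theta)>2\tau.\label{signal}
\end{equation}
This is the consistency result of Bunea et al.\ (2011) and Chen et al.\ (2013). Conditions on $d_{r^*}$ are void when $r^*=0$. Since $(\sqrt\rho+1)^2<2(\rho-1)$ holds exactly when $\rho>9$, with equality at $\rho=9$, we obtain the following.

\begin{corollary}\label{nine}
Let $h\to\infty$ and $m/h\to\rho\in[1,\infty)$.
\begin{enumerate}
\item[(i)] If $\rho<9$ and $\hat r$ is consistent at $\Theta=0$, then every sequence of estimators with $r(\hat\Theta)\le\hat r$ satisfies $\liminf\bar R(\hat\Theta)/(mh)>1$.
\item[(ii)] If $\rho>9$, $1\le\gamma\le3$ and $\theta$ is small enough, then the ANN estimator with the threshold in (\ref{signal}) dominates LS for all large $h$, and it is rank consistent under the signal condition in (\ref{signal}).
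\end{enumerate}
\end{corollary}

The loss in (i) is not small. When $\rho=1$, the proof shows that the lower limit is at least $1.2$. The unfavourable signals have many very large singular values, on which nothing can be gained, and a group of moderate ones, which are all discarded.

For $\gamma=1$ the ANN estimator is a positive-part Efron--Morris estimator, and (\ref{pointwise}) is the classical condition for it. For $\gamma>1$, part (ii) of Theorem~\ref{fixed} cannot be obtained by the usual method of showing that $S\le0$. As all the $\ell_i$ decrease to $\tau^2$, $S$ tends to $h\{\tau^2-2m+(\gamma+1)(h+1)\}$, so that method stops at (\ref{pointwise}). For the recommended $\gamma=2$ it requires $\rho>6+2\sqrt5\approx10.5$. To reach nine we use the fact that the singular values of $Z$ are unlikely to cluster, whatever $\Theta$ may be.

\section{Adaptive nuclear norm penalization with a stopping rule}\label{sec3}

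\subsection{The stopped estimator}

From now on $\gamma=1$, so that $\tau^2=\lambda$. We index the solution path by $t$. The number of singular values discarded by $\hat\Theta_{t,1}$ and their sum of squares are
\[
K(t)=\#\{i:\ell_i\le t\},\qquad T(t)=\sum_{\ell_i\le t}\ell_i .
\]
Define
\begin{align}
A(t)&=t^2-2\nu t-4\sum_{i=1}^h(t-\ell_i)_+,\label{A}\\
G(t)&=T(t)-2K(t)\{m-h+K(t)\}+A(t)_+\sum_{\ell_i>t}\ell_i^{-1}.\label{G}
\end{align}
The first two terms of $G(t)$ are the difference in Mallows' $C_p$ between the reduced-rank fit and LS, when degrees of freedom are counted as free parameters. The last term bounds the contribution of the retained singular values to (\ref{S}). Given a target value $\lambda\ge2$, let
\begin{equation}
\tilde\lambda=\min\big[\lambda,\ \inf\{t\ge2:G(t)>0\}\big],\qquad\tilde\Theta=\hat\Theta_{\tilde\lambda,1}.\label{stop}
\end{equation}

Nearly square matrices need one modification, because for them even the start of the path can have $G>0$. We say that the \emph{exceptional case} occurs if $m-h\le1$ and $\ell_{h-1}>1$. In that case we replace (\ref{stop}) by
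\begin{equation}
\tilde\Theta=Z-\sum_{i<h}d_i^{-1}u_iv_i^\T .\label{exc}
\end{equation}
We call $\tilde\Theta$ the stopped ANN estimator and denote its rank by $\tilde r$. Note that $\tilde r\ge\hat r$ always. Between consecutive $\ell_i$, finding the first crossing in (\ref{stop}) amounts to solving a quadratic equation. Hence $\tilde\lambda$ costs $O(h)$ operations once the SVD is available.

\subsection{Domination in finite samples}

\begin{theorem}\label{dom}
If $mh\ge3$ and $\lambda\ge2$, then $\tilde\Theta$ dominates LS. In fact $R(\tilde\Theta,\Theta)<mh$ for every $\Theta$.
\end{theorem}

The dimension condition is the weakest possible, since LS is admissible when $mh\le2$ (Stein, 1956). In model (\ref{model}), the theorem holds for every design with $r_xq\ge3$.

A risk estimate evaluated at a data-driven tuning parameter is usually too optimistic, and $\tilde\lambda$ is not even a continuous function of the data. However, increasing a retained singular value can only postpone the stop until after the old stopping time. This gives the monotonicity required in Proposition~\ref{stein}, so all the effects of selection have the favourable sign. The use of monotonicity goes back to Baranchik (1970), and truncation at a data-dependent level appears in Stein (1981).

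\section{Rank consistency and prediction bounds}\label{sec4}

It remains to show that stopping does not destroy the low-rank guarantees. We consider any sequence of problems (\ref{canon}), with $m$, $h$, $\Theta$ and $\lambda$ all allowed to vary, under the following assumptions.

\begin{assumption}\label{a1}
$m-r^*\to\infty$.
\end{assumption}
\begin{assumption}\label{a2}
$\lambda\ge(\sqrt m+\sqrt h)^2$.
\end{assumption}

For $r^*<h$, Assumption~\ref{a1} is equivalent to divergence of the codimension $(m-r^*)(h-r^*)$ of the set of matrices of rank $r^*$. It allows any aspect ratio, bounded $h$, and $r^*/h\to1$. Assumption~\ref{a2} places the target threshold at or above the noise level.

\begin{theorem}\label{cons}
Under Assumptions \ref{a1}--\ref{a2},
\[
\pr(\hat r=r^*,\ \tilde r\ne r^*)\to0 .
\]
If also $r^*\lambda\le(m-r^*)(h-r^*)/2$, then $\pr(\tilde\Theta=\hat\Theta_{\lambda,1})\to1$.
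\end{theorem}

Thus the stopped estimator is rank consistent along every such sequence for which the unstopped one is. When $\lambda$ is of order $m$ and $r^*$ is at most a small multiple of $h$, the two estimators coincide with probability tending to one.

\begin{corollary}\label{all}
Let $\lambda=(1+\theta)^2(\sqrt{r_x}+\sqrt q)^2$ with $\theta>0$ fixed, let $r_xq\ge3$, and let $\tilde C$ be the estimator in model (\ref{model}) that corresponds to $\tilde\Theta$. Then
\begin{enumerate}
\item[(1)] $\E\|X\tilde C-XC\|_F^2<\sigma^2r_xq$ for every $C$;
\item[(2)] $\pr\{r(\tilde C)=r^*\}\to1$ under Assumption \ref{a1}, if $d_{r^*}(XC)>2\sigma\sqrt\lambda$;
\item[(3)] $\pr(\|X\tilde C-XC\|_F^2\le20\sigma^2\lambda r^*)\to1$ under Assumption \ref{a1}, for any signal strength.
\end{enumerate}
\end{corollary}

The signal condition in (2) is that of Chen et al.\ (2013), and the bound in (3) has the optimal order $\sigma^2r^*(r_x+q)$. Our last result shows that Assumption~\ref{a1} is necessary for any method, however strong the signal. Let $\Phi$ be the standard normal distribution function.

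\begin{theorem}\label{nec}
Let $\hat\Theta$ be any estimator with $\bar R(\hat\Theta)\le mh$. For every $0\le r<h$ and every $L>0$,
\[
\sup_{r(\Theta)=r,\ d_r(\Theta)\ge L}\pr_\Theta\{r(\hat\Theta)>r\}\ \ge\ \Phi\big(-\sqrt{2(m-r)(h-r)}\big).
\]
\end{theorem}

Consequently, for a sequence of ranks $r^*<h$ and dimensions with $mh\ge3$, some estimator dominates LS and recovers the rank uniformly over sufficiently strong signals if and only if $m-r^*\to\infty$. The stopped ANN estimator does so for all such sequences at once.

\section{Discussion}

With a fixed threshold, consistent rank selection has a worst-case cost at every aspect ratio below nine. That range contains most problems in which the numbers of predictors and responses are comparable. The cost can be removed without leaving the ANN solution path, apart from the exceptional case (\ref{exc}), and with almost no extra computation.

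Some questions are left open. Corollary~\ref{nine} does not decide the boundary $\rho=9$. Its positive part covers $1\le\gamma\le3$, and we do not know the largest exponent for which the critical ratio remains nine. The stopping rule has been analysed only for $\gamma=1$. Finally, the exact risk comparisons rely on Gaussian errors, a known variance and in-sample prediction loss. An extension to an estimated variance would be the most useful next step.

\appendix
\section*{Technical details}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

We abbreviate ``with probability tending to one'' by w.h.p.

\subsection*{Proof of Proposition \ref{stein}}

With respect to Haar and Lebesgue measure, the SVD $(U,d,V)$ of $Z$, with randomized signs, has density proportional to
\[
J(d)\exp\Big(-\frac12\Big\|\sum_id_iu_iv_i^\T-\Theta\Big\|_F^2\Big),\qquad
J(d)=\prod_id_i^{m-h}\prod_{i<j}(d_i^2-d_j^2).
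\]
Let $f(d)$ be the integral of the exponential factor over $U$ and $V$, normalized so that $Jf$ is the density of $d$. Both $f$ and its gradient have Gaussian tails. Put $g_i=\phi_i/d_i$ and $\partial_i=\partial/\partial d_i$. Differentiating the exponential factor gives
\[
\E(g_iu_i^\T Wv_i)=-\int g_iJ\,\partial_if=\int g_if\,\partial_iJ-\int g_i\,\partial_i(Jf).
\]
These integrals converge absolutely because $0\le g_i\le d_i$.

Fix the coordinates other than $d_i$. Since $\phi_i+d_i^2$ is non-decreasing and at most $2d_i^2$, the function $g_i+3d_i=(\phi_i+d_i^2)/d_i+2d_i$ is non-decreasing. So the singular part of the Stieltjes measure of $g_i$ is non-negative. Also $g_iJf$ vanishes at both ends of $(d_{i+1},d_{i-1})$. Integration by parts therefore gives $-\int g_i\,\partial_i(Jf)\ge\int Jf\,\partial_ig_i$. Hence
\begin{align*}
\sum_i\E(g_iu_i^\T Wv_i)&\ge\E\sum_i(\partial_ig_i+g_i\,\partial_i\log J)\\
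&=\E\Big\{\nu\sum_i\frac{\phi_i}{\ell_i}+2\sum_i\frac{\partial\phi_i}{\partial\ell_i}+2\sum_{i<j}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}\Big\}.
\end{align*}
Substitute this in $R(\hat\Theta,\Theta)=mh+\E\sum_ig_i^2-2\sum_i\E(g_iu_i^\T Wv_i)$. \qed

\subsection*{Proof of Theorem \ref{fixed}(i)}

The following lemma sends $r$ singular values to infinity. Donoho and Gavish (2014) used this device for soft thresholding; here it is applied to an arbitrary estimator.

Fix $0\le r<h$, put $c_r=(m-r)(h-r)$, and partition all $m\times h$ matrices with a leading $r\times r$ block. Fix $v>0$ and an $(m-r)\times(h-r)$ matrix $D$. Let $\pr_{s,D}$ be the joint law of $(\Theta,Z)$ when $\Theta_{22}=D$ and the entries of $\Theta_{11}-sI_r$, $\Theta_{12}$ and $\Theta_{21}$ are independent $N(0,v)$.

\begin{lemma}\label{reduce}
For any estimator $\hat\Theta$,
\[
\bar R(\hat\Theta)\ge\frac v{1+v}(mh-c_r)+\|D\|_F^2\limsup_{s\to\infty}\pr_{s,D}\{r(\hat\Theta)\le r\}.
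\]
\end{lemma}

\begin{proof}
We may assume that $\bar R(\hat\Theta)<\infty$. Each of the $mh-c_r$ random entries of $\Theta$ has posterior variance $v/(1+v)$, which gives the first term. As $s\to\infty$, the error $\hat\Theta-\Theta$ is bounded in probability. So $\hat\Theta_{11}$ is invertible w.h.p., and $\hat\Theta_{21}\hat\Theta_{11}^{-1}\hat\Theta_{12}\to0$ in probability. When $\hat\Theta_{11}$ is invertible and $r(\hat\Theta)\le r$, this product equals $\hat\Theta_{22}$. The loss in the last block then gives the second term.
\end{proof}

Take $k=\lfloor\kappa h\rfloor$ with $0<\kappa<1$, $r=h-k$ and $D=\beta(I_k,0)^\T$. We have $d_{r+1}(Z)\le\|Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\|$, and the right side tends to $\|D+W_{22}\|$ as $s\to\infty$. Since $r(\hat\Theta)\le\hat r$, Lemma~\ref{reduce} with $v\to\infty$ yields
\begin{equation}
\bar R(\hat\Theta)\ge mh-k(m-h+k)+k\beta^2\,\pr(\|D+W_{22}\|<\tau).\label{lower}
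\end{equation}
Separate the first $k$ rows of $D+W_{22}$ from the other $m-h$. For $\beta=O(\sqrt h)$, inequality (\ref{norm}) gives
\[
\|D+W_{22}\|^2\le(\beta+2\sqrt k)^2+(\sqrt{m-h}+\sqrt k)^2+o_{\pr}(h).
\]
Choose $\beta^2=m-h+\delta h/2$. For a small enough fixed $\kappa<\delta/2$, the right side is below $\tau^2$ w.h.p. Then (\ref{lower}) gives $\bar R(\hat\Theta)\ge mh+\{\kappa(\delta/2-\kappa)-o(1)\}h^2$, which proves (i).

When $\rho=1$ and $\liminf\tau/\sqrt h\ge2$, we may instead take $\kappa=0.16$ and let $\beta/\sqrt h$ be any positive constant below $1.2$. The lower limit is then at least $1+0.16(1.44-0.16)>1.2$, as stated in Section~\ref{sec2}. \qed

\subsection*{Proof of Theorem \ref{fixed}(ii) and of domination under (\ref{pointwise})}

We use the following theorem of Dozier and Silverstein (2007a). Suppose that $h\to\infty$, that $h/m\to c\in(0,1]$, and that the empirical eigenvalue distribution of $\Theta^\T\Theta/m$ converges to a probability law $F_0$. Then that of $Z^\T Z/m$ converges in probability to a nonrandom law, whose Stieltjes transform $s=s(z)$ satisfies
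\begin{equation}
s=\int\Big\{\frac x{1+cs}-(1+cs)z+1-c\Big\}^{-1}dF_0(x),\qquad\im z>0.\label{DS}
\end{equation}
The bound on this transform in the next proof is due to Dozier and Silverstein (2007b). We repeat the short argument, and then remove the restriction on $\Theta$.

\begin{lemma}\label{spread}
Let $h\to\infty$ with $m/h$ bounded, and fix $\epsilon,L>0$. With probability tending to one uniformly in $\Theta$,
\begin{equation}
\#\{i:x\le d_i\le y\}\le\frac2\pi\sqrt h\,(y-x)+\epsilon h\quad\text{for all }0\le x\le L\sqrt h,\ y\ge x.\label{count}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence of matrices $\Theta$ and to argue along subsequences, so assume that $h/m\to c$. The inequality is trivial if $y-x\ge\pi\sqrt h/2$. Thus only $y\le(L+2)\sqrt h$ matters.

Suppose first that $\|\Theta\|=O(\sqrt m)$. Then (\ref{DS}) applies along a further subsequence. The symmetrized limit law of the $d_i/\sqrt m$ has Stieltjes transform $g(w)=ws(w^2)$. For $w$ in the open first quadrant,
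\[
g=\int\frac{dF_0(x)}{\Delta(x)},\qquad\Delta(x)=\frac x{w+cg}-w-cg+\frac{1-c}w .
\]
Since $\im\Delta(x)\le-c\im g$, we have $\im g\ge c\im g\int|\Delta|^{-2}dF_0\ge c|g|^2\im g$. So $|g|\le c^{-1/2}$, and this extends to the upper half-plane by symmetry and continuity. The limit law of the $d_i/\sqrt m$ therefore has a density bounded by $2/(\pi\sqrt c)$. The distribution functions then converge uniformly, which gives (\ref{count}).

For general $\Theta$, divide all matrices by $\sqrt m$, and let $\Theta'$ be $\Theta$ with its singular values truncated at a large constant $\kappa$. Put $Z'=\Theta'+W$ and
\[
\mathcal H(B)=\begin{pmatrix}0&B\\B^\T&0\end{pmatrix},\qquad\mathcal R(B)=\{\mathcal H(B)-\mathrm iI\}^{-1}.
\]
Then $\|\mathcal R(B)\|\le1$ and $\|\mathcal R(\Theta)-\mathcal R(\Theta')\|\le1/\kappa$. By the resolvent identity,
\[
\mathcal R(Z)-\mathcal R(Z')=\{I-\mathcal R(Z)\mathcal H(W)\}\{\mathcal R(\Theta)-\mathcal R(\Theta')\}\{I-\mathcal H(W)\mathcal R(Z')\},
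\]
whose norm is at most $10/\kappa$ w.h.p.\ by (\ref{norm}). The lower diagonal block of $\im\mathcal R(B)$ is $(I+B^\T B)^{-1}$. By Weyl's inequality, $\{1+d_i^2(Z)\}^{-1}$ and $\{1+d_i^2(Z')\}^{-1}$ thus differ by at most $10/\kappa$ for all $i$. For large $\kappa$, every singular value of $Z$ in the relevant bounded range is as close as we wish to the corresponding one of $Z'$. The first case, applied to $Z'$ with $\epsilon/2$, completes the proof.
\end{proof}

Put $t=\tau^2$ and $a=(\gamma-1)/2\in[0,1]$. Let $K$ be the number of discarded indices, that is, those with $\ell_j\le t$. For these, $\phi_j=\ell_j$. For the retained indices put $x_i=t/\ell_i$ and $y_i=x_i^{(1+a)/2}$, so that
\[
\phi_i=tx_i^a,\qquad\phi_i/\ell_i=y_i^2,\qquad\partial\phi_i/\partial\ell_i=-ay_i^2\ge-1 .
\]
Proposition~\ref{stein} therefore applies. Below, sums involving $x_i$ or $y_i$ run over the retained indices. Define
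\[
B=\sum y_i,\qquad\Psi=K+\sum y_i^2,\qquad\Gamma=\sum_{\ell_j\le t}(t-\ell_j).
\]

\emph{Step 1: a deterministic bound.} For two retained indices, with $e^{2u}=x_j/x_i$,
\[
-\frac{\phi_i-\phi_j}{\ell_i-\ell_j}=y_iy_j\frac{\sinh au}{\sinh u}\le ay_iy_j .
\]
If $i$ is retained and $j$ is discarded, the left side equals $(\ell_j-\phi_i)/(\ell_i-\ell_j)$. This increases with $\ell_j\le t$, so it is at most $ay_i$. For two discarded indices it equals $-1$. Using also $1-x^a\ge a(1-x)$, we get from (\ref{S})
\[
S\le-(2\nu-2a-t)\Psi-\Gamma-2K^2-at\sum y_i^2(1-x_i)+2aB^2+4aKB .
\]
As $a\le1$, it follows that
\begin{equation}
S\le-(2\nu-2a-t)\Psi+aF,\qquad F=2B^2+4KB-2K^2-\Gamma-t\sum y_i^2(1-x_i).\label{SF}
\end{equation}
By the Cauchy--Schwarz inequality, $F\le2(B+K)^2\le2h\Psi$. Since $2\nu-2a(h+1)=2m-(\gamma+1)(h+1)$, condition (\ref{pointwise}) gives $S\le0$. The inequality is strict when $K=h$, because then $S=\sum_i\ell_i-2mh$. This proves domination under (\ref{pointwise}).

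\emph{Step 2: if $t\ge16h$ and (\ref{count}) holds with $L\sqrt h\ge\tau$, then $F\le18\epsilon h\Psi$.} Let $d$ be the $j$th largest discarded singular value. Applying (\ref{count}) to $[d,\tau]$ gives $t-d^2\ge4\sqrt h(\tau-d)\ge2\pi(j-\epsilon h)$. Hence $\Gamma\ge\pi K^2-2\pi\epsilon hK$. Since $4KB-(2+\pi)K^2\le4B^2/5$,
\begin{equation}
F\le\frac{14}5B^2-t\sum y_i^2(1-x_i)+2\pi\epsilon h\Psi.\label{F2}
\end{equation}
Split $B=B_1+B_2$, where $B_2=\sum x_i^{5/2}$. From $x_i\le y_i\le x_i^{1/2}$ we have $0\le y_i-x_i^{5/2}\le y_i(1-x_i^2)$. The Cauchy--Schwarz inequality and $h\le t/16$ give
\[
B_1^2\le\frac t{16}\sum y_i^2(1-x_i^2)^2 .
\]
Next, (\ref{count}) and integration by parts give, for each retained $i$,
\[
\sum_{j:\,\tau<d_j\le d_i}x_j^{5/2}\le\epsilon h+\frac2\pi\sqrt h\int_\tau^{d_i}(\tau/y)^5dy\le\epsilon h+\frac t{8\pi}(1-x_i^2).
\]
Multiply by $2x_i^{5/2}\le y_i^2(1+x_i)$ and sum over $i$ to obtain
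\[
B_2^2\le2\epsilon h\Psi+\frac t{8\pi}\sum y_i^2(1+x_i)(1-x_i^2).
\]
Therefore
\[
B^2\le2B_1^2+2B_2^2\le4\epsilon h\Psi+\frac t8\sum y_i^2(1-x_i)(1+x_i)^2\Big(1-x_i+\frac2\pi\Big).
\]
On $[0,1]$ we have $(1+x)^2(1-x+2/\pi)\le(1+x)^2(5/3-x)\le(4/27)(8/3)^3<20/7$. Substitution in (\ref{F2}) gives $F\le(56/5+2\pi)\epsilon h\Psi\le18\epsilon h\Psi$.

\emph{Step 3: taking expectations.} Under the conditions of (ii), $2\nu-2a-t\ge\delta h-4$. Let $\mathcal A$ be the event (\ref{count}) with $\epsilon=\delta/36$ and a fixed $L\ge\sup\tau/\sqrt h$. For large $h$, Steps 1 and 2 give $S\le-\delta h\Psi/3$ on $\mathcal A$, and $S\le2h\Psi$ everywhere.

Now $\Psi=\sum_{i=1}^h\min\{1,(\tau/d_i)^{\gamma+1}\}$, and the logarithm of each summand is $(4/\tau)$-Lipschitz in $d_i$. Let $\Psi_0>0$ be the value of $\Psi$ at $Z=\Theta$, and put $\xi=4\|W\|/\tau$. Weyl's inequality gives $e^{-\xi}\Psi_0\le\Psi\le e^\xi\Psi_0$, and $\E e^{2\xi}$ is bounded by (\ref{norm}). By the Cauchy--Schwarz inequality,
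\[
\frac{\E S}{h\Psi_0}\le-\frac\delta3\,\frac{\pr(\mathcal A)^2}{\E e^\xi}+2\{\E e^{2\xi}\,\pr(\mathcal A^c)\}^{1/2}.
\]
By Lemma~\ref{spread}, the right side is negative for all $\Theta$ simultaneously once $h$ is large. \qed

\subsection*{Proof of Theorem \ref{dom}}

We first show that, for $t>0$,
\begin{equation}
A(t)\le0\quad\text{implies}\quad G(t)\le0.\label{AG}
\end{equation}
This is clear if $K=K(t)=0$. Otherwise put $x=T(t)/(Kt)\in[0,1]$. Then $A(t)\le0$ means $t\le2\nu+4K(1-x)$. As $\nu\ge-1$, we get $T(t)=Kxt\le2K\nu x+K^2\le2K(\nu+1+K)$, which is (\ref{AG}).

\emph{Step 1: outside the exceptional case, $G(\tilde\lambda)\le0$.} Either $\nu\ge1$, or $h\ge2$ and $\ell_h<\ell_{h-1}\le1$. In both cases $A(2)\le0$, so $G(2)\le0$. The function $G$ is right-continuous, and it is continuous except at the $\ell_i$. Its jump at $t=\ell_i$ is
\[
t-2\nu-4K(t)-A(t)_+/t .
\]
This is at most zero, because $A(t)/t\ge t-2\nu-4K(t)$. Since $G\le0$ on $[2,\tilde\lambda)$, the claim follows.

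\emph{Step 2: monotonicity.} Outside the exceptional case $\phi_i=\min(\ell_i,\tilde\lambda)$. Increase $\ell_i$ to $\ell_i'$ with the other values fixed, and mark the new quantities with primes. For $t<\ell_i$, the values $K(t)$, $T(t)$ and $A(t)$ are unchanged and the last sum in (\ref{G}) decreases. So $G'(t)\le G(t)\le0$ for $2\le t<\min(\ell_i,\tilde\lambda)$. Hence $\tilde\lambda'\ge\min(\ell_i,\tilde\lambda)$, and $\phi_i'\ge\phi_i$.

In the exceptional case, $\phi_i=1$ for $i<h$ and $\phi_h=0$. Only a change in $\ell_{h-1}$ can move the data between the two cases, and only when $m-h\le1$. In those dimensions $\phi_{h-1}=\min(\ell_{h-1},1)$ in both cases, since $\tilde\lambda\ge2$. So each $\phi_i$ is non-decreasing in $\ell_i$, and Proposition~\ref{stein} applies.

\emph{Step 3: the sign of $S$.} In the exceptional case,
\[
S=\sum_{i<h}\Big(\frac{1-2\nu}{\ell_i}-\frac4{\ell_i-\ell_h}\Big)<0 .
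\]
Otherwise put $t=\tilde\lambda$ and $K=K(t)$. Almost everywhere, $\partial\phi_i/\partial\ell_i\ge0$. This derivative equals one when $\ell_i\le t$, because $\phi_i-\ell_i$ then attains its maximum value zero. Thus
\begin{align*}
S&\le T(t)-2\nu K-4K-2K(K-1)+\sum_{\ell_i>t}\Big\{\frac{t^2-2\nu t}{\ell_i}-4\sum_{\ell_j\le t}\frac{t-\ell_j}{\ell_i-\ell_j}\Big\}\\
&\le T(t)-2K(m-h+K)+A(t)\sum_{\ell_i>t}\ell_i^{-1}\ \le\ G(t)\ \le\ 0 .
\end{align*}
On the event $\ell_1<1$, which has positive probability for every $\Theta$, we have $S=\sum_i\ell_i-2mh<0$. Hence $\E S<0$. \qed

\subsection*{Proof of Theorem \ref{cons}}

Write $r=r^*$, $m_0=m-r$, $h_0=h-r$ and $\Sigma=\sum_{i\le r}\ell_i^{-1}$. If $r=h$, the first assertion follows from $\tilde r\ge\hat r$ and the second is vacuous. So let $h_0\ge1$.

After a rotation, the last $h_0$ columns of $\Theta$ vanish. Write $Z=(Z_1,Z_2)$ accordingly. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the column space of $Z_1$, chosen as a function of $Z_1$. Then $N=O^\T Z_2$ is an $m_0\times h_0$ standard Gaussian matrix, and $Z-O(0,N)$ has rank at most $r$. Therefore
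\begin{equation}
\ell_{r+j}\le d_j^2(N),\qquad1\le j\le h_0.\label{inter}
\end{equation}
Let $T_j$ be the sum of the $j$ smallest squared singular values of $N$. By (\ref{inter}), $\sum_i(t-\ell_i)_+\ge jt-T_j$, so that
\begin{equation}
A(t)\le(t-\nu-2j)^2-(\nu+2j)^2+4T_j,\qquad1\le j\le h_0.\label{Aj}
\end{equation}
Note that $T_{h_0}=\|N\|_F^2=\{1+o_{\pr}(1)\}m_0h_0$.

\begin{lemma}\label{path}
Let $m_0\to\infty$ and $h_0\ge1$. Then w.h.p.\ the exceptional case does not occur, and $G(t)\le0$ for every $t\in[2,\ell_{r+1})$ for which at least one of the following holds:
\[
\text{(a) }h_0\le m_0/10;\qquad\text{(b) }t\le\tfrac32\sqrt{m_0h_0}-2;\qquad\text{(c) }\Sigma\le1/5 .
\]
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that (a) holds always or never. Under (a), $m-h\to\infty$. By (\ref{norm}) and (\ref{inter}), $\ell_{r+1}\le1.75m_0\le2\nu$ w.h.p. As $A(t)\le0$ for $0<t\le2\nu$, the conclusion follows from (\ref{AG}). From now on let $h_0>m_0/10$, and put $\mu=m_0-h_0=\nu+1$.

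\emph{Step 1: the small singular values of $N$.} For $1\le j\le3h_0/4$, write $N=(N_1,N_2)$, where $N_2$ has $j$ columns. Put $M=N_1^+N_2$ and $\Omega=N_2^\T(I-N_1N_1^+)N_2$. The matrix $\Omega$ is Wishart with $\mu+j$ degrees of freedom and is independent of $M$. Ky Fan's minimum principle, applied to the column space of $(-M^\T,I_j)^\T$, gives
\[
T_j\le\tr\{(I+M^\T M)^{-1}\Omega\}.
\]
The matrix $N_3=N_2^\T N_1(N_1^\T N_1)^{-1/2}$ is standard Gaussian and independent of $N_1$, and $M^\T M=N_3(N_1^\T N_1)^{-1}N_3^\T$. Hence
\[
(I+M^\T M)^{-1}=I-N_3(N_1^\T N_1+N_3^\T N_3)^{-1}N_3^\T .
\]
The trace of the last term is the sum of $j$ of the $m_0+j$ leverages of $(N_1^\T,N_3^\T)^\T$. These leverages are exchangeable and sum to $h_0-j$. With $k_j=\mu+2j$, we obtain
\[
4\E T_j\le\frac{4j(\mu+j)k_j}{m_0+j}\le\min\Big(\frac{k_j^3}{m_0},\ \frac{12}{13}k_j^2\Big).
\]
The last bound uses $k_j(m_0+j)\ge(\mu+2j)(\mu+7j/3)\ge13j(\mu+j)/3$.

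Suppose that $k_j\ge3$. By Markov's inequality, $\pr(2\sqrt{T_j}>k_j-2)\le k_j^3/m_0$. Also $\sqrt{T_j}$ is the Frobenius distance from $N$ to the matrices of rank at most $h_0-j$, so it is $1$-Lipschitz. By Gaussian concentration, the same probability is at most $\exp(-ck_j^2)$ once $k_j\ge1/c$, for an absolute constant $c>0$. The $k_j$ are distinct integers. Using the first bound for bounded $k_j$ and the second for the rest, we find that w.h.p.
\begin{equation}
4T_j\le(k_j-2)^2\quad\text{for all }1\le j\le3h_0/4\text{ with }k_j\ge3.\label{Tj}
\end{equation}
If $\mu\le1$, then $\ell_{h-1}\le T_2$ and $\E T_2\to0$. So the exceptional case has vanishing probability.

\emph{Step 2: case (b).} By (\ref{AG}) it suffices to prove $A(t)\le0$, and we may assume that $t>2\nu$. As $t\ge2$, this implies $t\ge\mu$. Choose the integer $j$ with $t<\mu+2j\le t+2$. Then $j\ge1$ and $k_j\ge3$. Moreover $k_j\le\frac32\sqrt{m_0h_0}\le\frac34\mu+\frac32h_0$, so $j\le3h_0/4$. Since $\nu+2j=k_j-1$, inequalities (\ref{Aj}) and (\ref{Tj}) give
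\[
A(t)\le1-(k_j-1)^2+(k_j-2)^2\le0 .
\]

\emph{Step 3: case (c).} We may assume that (b) fails and that $A(t)>0$. Let $k=h_0-K(t)$ be the number of indices $i>r$ with $\ell_i>t$. By (\ref{inter}), $T(t)\le T_{h_0}-kt$. By (\ref{Aj}) with $j=h_0$,
\[
A(t)\le\bar A=t^2-2(m_0+h_0-1)t+4T_{h_0}.
\]
Consequently
\begin{align*}
G(t)&\le T_{h_0}-kt-2(h_0-k)(m_0-k)+\bar A\,(k/t+1/5)\\
&=T_{h_0}-2m_0h_0+2k(1+2T_{h_0}/t)-2k^2+\bar A/5\\
&\le T_{h_0}-2m_0h_0+\tfrac12(1+2T_{h_0}/t)^2+\bar A/5 .
\end{align*}
Put $u=t/\sqrt{m_0h_0}$ and $b=(m_0+h_0)/\sqrt{m_0h_0}\in[2,4]$. By (\ref{norm}) and (\ref{inter}), $3/2-o(1)\le u\le b+2+o_{\pr}(1)$. Uniformly on this range,
\[
\frac{G(t)}{m_0h_0}\le-1+\Big\{\frac2{u^2}+\frac{u^2-2bu+4}5\Big\}+o_{\pr}(1).
\]
The expression in braces is convex in $u$. It is at most $8/9+1/20$ at $u=3/2$, and at most $1/8+4/5$ at $u=b+2$. Both values are below $0.94$, so $G(t)<0$ throughout, w.h.p.
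\end{proof}

We now prove the first assertion of the theorem. On the event $\hat r=r$ we have $\ell_{r+1}\le\lambda<\ell_r$. If the exceptional case does not occur and $G\le0$ on $[2,\ell_{r+1})$, then $\ell_{r+1}\le\tilde\lambda\le\lambda$, so that $\tilde r=r$. Along subsequences with $h_0\le m_0/10$, Lemma~\ref{path}(a) finishes the proof.

Along subsequences with $h_0>m_0/10$, we have $h\to\infty$ and $m-h<9h_0\le9h$. So Lemma~\ref{spread} applies, and w.h.p.
\[
n(y):=\#\{i:2\sqrt h<d_i\le y\}\le\min\Big\{h,\ \frac2\pi\sqrt h\,(y-2\sqrt h)\Big\}+\frac h5\quad\text{for all }y\ge2\sqrt h .
\]
Since $\ell_r>\lambda\ge4h$ on the event $\hat r=r$,
\[
\Sigma\le\int_{2\sqrt h}^\infty\frac{2n(y)}{y^3}\,dy\le\frac1{4+\pi}+\frac1{20}<\frac15 .
\]
Lemma~\ref{path}(c) now gives the first assertion.

For the second, note that $\Sigma\le r/t$ whenever $t<\ell_{r+1}$. If $r\le\sqrt{m_0h_0}/4$, then for large $m_0$ every such $t$ satisfies (b) or (c). Hence
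\begin{equation}
r\le\sqrt{m_0h_0}/4\quad\text{implies}\quad G\le0\text{ on }[2,\ell_{r+1})\ \text{ w.h.p.}\label{small}
\end{equation}
This applies when $r\lambda\le m_0h_0/2$, because $\lambda\ge4\sqrt{m_0h_0}$. For $\ell_{r+1}\le t\le\lambda$ we have $K(t)\ge h_0$ and $A(t)_+\le t(t+2)$. Each index $i\le r$ therefore contributes at most $\lambda+2$ to the first and last terms of (\ref{G}) together. As $\lambda\ge4$,
\[
G(t)\le T_{h_0}-2m_0h_0+r(\lambda+2)\le T_{h_0}-\tfrac54m_0h_0<0\quad\text{w.h.p.}
\]
Thus $\tilde\lambda=\lambda$ w.h.p. \qed

\subsection*{Proof of Corollary \ref{all}}

Part (1) is Theorem~\ref{dom}, and part (2) follows from (\ref{signal}) and Theorem~\ref{cons}. For part (3), note that $\|\tilde\Theta-Z\|\le\sqrt\lambda$ always, and that $\|W\|\le\sqrt\lambda$ w.h.p. On the latter event,
\[
\|\tilde\Theta-\Theta\|_F^2\le4\lambda\,r(\tilde\Theta-\Theta).
\]
If $r^*>h/5$, the rank on the right is at most $h<5r^*$. If $r^*\le h/5$, then $r^*\le\sqrt{m_0h_0}/4$, and $\ell_{r^*+1}\le\|W\|^2\le\lambda$. By Lemma~\ref{path} and (\ref{small}), $\tilde r\le r^*$ w.h.p., so the rank on the right is at most $2r^*$. \qed

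\subsection*{Proof of Theorem \ref{nec}}

Apply Lemma~\ref{reduce} with $\|D\|_F^2=2c_r$. Since $\bar R(\hat\Theta)\le mh$,
\[
\liminf_{s\to\infty}\pr_{s,D}\{r(\hat\Theta)>r\}\ge\alpha_v:=\frac12-\frac{mh}{2c_r(1+v)},
\]
which is positive for large $v$. The laws of $Z$ under $\pr_{s,D}$ and $\pr_{s,0}$ differ only by the shift $D$ in the independent Gaussian block $Z_{22}$. By the Neyman--Pearson lemma,
\[
\liminf_{s\to\infty}\pr_{s,0}\{r(\hat\Theta)>r\}\ge\Phi\{\Phi^{-1}(\alpha_v)-\sqrt{2c_r}\}.
\]
Now replace $\Theta_{22}=0$ in the prior by $\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. This block tends to zero in probability as $s\to\infty$, so the law of $Z$ changes by $o(1)$ in total variation. Under the new prior, $r(\Theta)=r$ almost surely and $d_r(\Theta)\ge L$ w.h.p. The supremum in the theorem is therefore at least $\Phi\{\Phi^{-1}(\alpha_v)-\sqrt{2c_r}\}$. Let $v\to\infty$. \qed

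\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} 41, 642--645.

Bing, X. and Wegkamp, M. H. (2019). Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models. \emph{Ann. Statist.} 47, 3157--3184.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.

Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 4643--4657.

Chen, K., Dong, H. and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. \emph{Biometrika} 100, 901--920. arXiv:1201.0381.

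Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2413--2440.

Dozier, R. B. and Silverstein, J. W. (2007a). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98, 678--694.

Dozier, R. B. and Silverstein, J. W. (2007b). Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. \emph{J. Multivariate Anal.} 98, 1099--1122.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 335--347.

Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. \emph{Ann. Statist.} 4, 22--32.

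Josse, J. and Sardy, S. (2016). Adaptive shrinkage of singular values. \emph{Statist. Comput.} 26, 715--724.

Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.

Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.

Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.

Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. \emph{Proc. Prague Symp. Asymptotic Statistics} 2, 345--381.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

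Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. \emph{J. Multivariate Anal.} 99, 2251--2264.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? \emph{Biometrika} 92, 937--950.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} 33, 101--125.

\endgroup
\end{document}
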